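# Exemples ambigus et masquage local : une transition de phase

Claude

*Autonomous unpublished manuscript*

### (A phase transition in learning from locally hidden examples)

**Résumé :** Nous étudions l'apprentissage de concepts lorsque la probabilité d'observer un attribut dépend d'au plus $d$ autres attributs, eux-mêmes parfois masqués. Elle vaut au moins $q$ et varie d'un facteur au plus $R$, les paramètres $d,q,R$ étant fixés. Un nombre polynomial d'exemples suffit pour apprendre les arbres de décision si $R<d/(d-1)$, ou si le graphe des dépendances est une forêt et $R<(d+1)/(d-1)$. Ce dernier seuil est exact pour $d\ge2$ et $Rq\le 6/7$ : au-delà, $\exp(n^{\Omega(1)})$ exemples peuvent être nécessaires, bien que la distribution soit identifiable et le masquage connu.

**Mots-clés :** Apprentissage de concepts, Données manquantes non aléatoires, Transition de phase.

## 1 Introduction

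We study concept learning when the chance that an atom is hidden depends on the values of other atoms. Bouthinon, Soldano & Ventos (2009) learn rules from *ambiguous examples*, which are sets of possibilities containing the true example. They state a convergence result whose hypothesis is that every short tuple of values has some chance of being seen. Their experiments hide values independently of the data, and they leave more realistic hiding processes to future work. We ask how many examples such processes cost.

Take for instance a collection of patient records. Whether *anaemic* is recorded depends on *feverish* and *elderly*, which we call its *causes*. To remove the bias, we would weight each record showing *anaemic* by the inverse of the probability of showing it. But this weight can be computed only if both causes are shown. Keeping only those records creates a new bias, which depends on the causes of the causes, and so on. Complete records end the regress, which is why the distribution is identifiable, but they are exponentially rare.

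Whether the regress can be cut short depends on the strength of the bias. Suppose each of the $n$ atoms has at most $d$ causes, and that its probability of being shown is at least $q$ and varies by a factor at most $R$. For fixed $d,q,R$ we obtain the following bounds on the number of examples needed to learn polynomial-size decision trees under arbitrary distributions.

| Graph of causes | Polynomially many suffice | $\exp(n^{\Omega(1)})$ can be necessary |
|---|---|---|
| any graph, $d=1$ | every $R$ | never |
| forest, $d\ge2$ | $R<\frac{d+1}{d-1}$ | $R>\frac{d+1}{d-1}$ |
| any graph, $d\ge2$ | $R<\frac{d}{d-1}$ | $R>\frac{d+1}{d-1}$ |

The upper bounds hold when the graph and the probabilities are unknown. The lower bound holds when both are known. It assumes $Rq\le6/7$, or only $Rq\le1$ when $d\le3$. For example, on forests with two causes per atom and hiding probabilities anywhere in $[0,p]$, the transition is at $p=2/3$.

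The threshold $(d+1)/(d-1)$ is the uniqueness threshold of the Ising model on the $d$-ary tree, although nothing is assumed about the distribution of the examples. All proofs are in the Annexe.

## 2 Local hiding processes

A complete example is a pair $(x,y)\in\{-1,1\}^n\times\{0,1\}$ drawn from an unknown distribution $D$, where $x_i=1$ means that atom $i$ is true. The learner sees $y$ and some of the $x_i$. The possibilities of this ambiguous example are all the completions of what is shown. Hypotheses are tested on complete examples.

**Definition 1 (local hiding process)**
*In a $(d,q,R)$-local process, each atom $i$ has a set $\mathrm{pa}(i)\not\ni i$ of at most $d$ causes. Given $(x,y)$, atoms are shown independently, atom $i$ with probability $\pi_i(x_{\mathrm{pa}(i)},y)$. For all $a,a',y$,*
$$0<q\le\pi_i(a,y)\le1,\qquad \pi_i(a,y)\le R\,\pi_i(a',y).$$
*The graph of the process has one undirected edge $\{i,j\}$ for each $j\in\mathrm{pa}(i)$. Two mutual causes count as a cycle.*

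Every $k$-tuple of atoms is shown with probability at least $q^k$, so the hypothesis of Bouthinon *et al.* holds for every $k$. Put $\gamma=(R-1)/(R+1)$ and consider two conditions:

- **(G)** $d(1-1/R)<1$;
- **(F)** $d\ge2$, the graph is a forest, and $d\gamma<1$, that is, $R<\frac{d+1}{d-1}$.

Constants $c,C>0$ depend only on $d,q,R$ and may change from line to line. We take $n\ge2$ and $\varepsilon,\delta\in(0,1/2)$, and measure time in arithmetic operations. For a conjunction $T$ of literals, of any length, $D(T,y)$ is the probability that an example satisfies $T$ and has label $y$.

The *rank* of a leaf is 0. The rank of a node is the larger of the ranks of its two subtrees, plus one if they are equal. Decision lists have rank at most 1, and trees with $s$ leaves have rank at most $\log_2s$.

**Theorem 1**
*Assume (G) or (F). A learner knowing only $d,q,R$ can do the following for every $D$, with probability at least $1-\delta$.*

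1. *Estimate all the numbers $D(T,y)$ within $\varepsilon$ from $(n/\varepsilon)^C\log(1/\delta)$ ambiguous examples.*
2. *Find a tree with at most $s$ leaves whose error is within $\varepsilon$ of the best such tree, from $(ns/\varepsilon)^C\log(1/\delta)$ ambiguous examples.*

*Suppose moreover that (G) holds, or that the sets of causes are given. If the labels come from a tree of rank at most $r$, with $r\ge1$, then error $\varepsilon$ is reached in time $(n^r/\varepsilon)^C\log(1/\delta)$. In particular, decision lists are learned in polynomial time.*

**Theorem 2**
*Let $d\ge2$ and $R>\frac{d+1}{d-1}$. Assume $Rq\le6/7$, or $d\le3$ and $Rq\le1$. There are $\varepsilon_0,c>0$ such that, for all large $n$, some $(d,q,R)$-local process on a forest, not depending on the label, has the following properties. Even with full knowledge of the process, each task below needs at least $\exp(n^c)$ examples to succeed with probability $2/3$ for every distribution.*

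1. *Estimate within $\varepsilon_0$ the probability that one given atom is true.*
2. *Output any hypothesis of error at most $\varepsilon_0$, when the target is known to be either one given conjunction or one given disjunction.*

Both targets in Theorem 2 are decision lists, and both are DNF formulas with at most $n$ terms.

## 3 Learning rules from locally hidden examples

In Propositions 2 to 4 the process is known and the label is fixed. In Propositions 2 and 3 we also allow $\pi_i$ to depend on $x_i$, with the same bounds $q$ and $R$. This adds no edge to the graph.

Our tool for cutting the regress short is the interpolation method of Barvinok (2016). Write $[\lambda^j]F$ for the $j$-th Taylor coefficient of $F$ at 0.

**Proposition 1**
*Let $U\subset\mathbb C$ be an open set containing $[0,1]$. There are $b>1$, $C_U$ and, for each $L$, weights $\omega_0,\dots,\omega_L\in[0,1]$ computable in time polynomial in $L$, such that every holomorphic $F$ on $U$ satisfies*
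$$\Big|F(1)-\sum_{j\le L}\omega_j[\lambda^j]F\Big|\le C_U\,b^{-L}\sup_U|F|.$$

Suppose we need the atoms of a set $S$. For each needed atom $i$, split the ideal weight as $1/\pi_i=c_i+(1/\pi_i-c_i)$. The constant $c_i$ asks for nothing more. Choosing the second term *opens* $i$, and its causes become needed in turn.

Call a set $O$ *admissible* if each of its atoms is reached by a path that starts in $S$, goes from atoms to their causes, and lies entirely in $O$. Put $N(O)=S\cup\mathrm{pa}(O)$ and
$$W_S(\lambda)=\sum_{O\text{ admissible}}\lambda^{|O|}\,\mathbf 1[N(O)\text{ is shown}]\prod_{i\in O}\Big(\frac1{\pi_i}-c_i\Big)\prod_{i\in N(O)\setminus O}c_i .$$
This polynomial can be computed from the ambiguous example. With $t_i=1-c_i\pi_i(x)$, its expectation given $x$ is
$$F_x(\lambda)=\sum_{O\text{ admissible}}\ \prod_{i\in O}(\lambda t_i)\prod_{i\in N(O)\setminus O}(1-t_i).\tag{1}$$

Under (G) we choose $c_i=1/\max\pi_i$, so that $0\le t_i\le1-1/R$. Then (1) describes a subcritical percolation. Under (F) we choose $c_i=2/(\max\pi_i+\min\pi_i)$, so that $|t_i|\le\gamma$. The "probabilities" $t_i$ may now be negative, and their cancellations give the exact threshold.

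**Proposition 2**
*We always have $F_x(1)=1$. Under (G) or (F), there is an open set $U\supset[0,1]$, depending only on $d$ and $R$, on which $|F_x|\le C^{|S|}$ for all $x$. In case (F), $S$ is first enlarged, independently of $x$, to at most twice its size.*

Only the low-degree coefficients of $W_S$ are therefore needed.

**Proposition 3**
*Assume (G) or (F). For every $S$ and $\eta\in(0,1/2)$ there is a function $W$ of the ambiguous example, zero unless $S$ is shown, such that*
$$|\mathbb E[W\mid x]-1|\le\eta\ \text{ for all }x,\qquad |W|\le C^{|S|}\eta^{-C}.$$
*It is computable in time $C^{|S|}(n/\eta)^C$.*

This handles short rules. For a long rule $T$, we look only at a few of the atoms that contradict it. Fix $\theta\in(0,1)$ so small that the assumed condition still holds with $R/(1-\theta)$ in place of $R$. Put $s_0=\theta q/2$.

**Algorithm 1** (score of a rule $T$ on one ambiguous example, with parameters $k,L,\eta$)

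1. Mark each shown atom that contradicts $T$, independently with probability $\theta$. Let $V$ be the marked set. If $|V|>k$, return 0.
2. Form the process $\tilde\pi$. Set $\tilde\pi_i=1$ for $i\in V$. For $i\notin V$, set $\tilde\pi_i=\frac{(1-\theta)\pi_i}{1-\theta\pi_i}$ when $x_i$ contradicts $T$, and $\tilde\pi_i=\pi_i$ otherwise.
3. Compute the weight $W$ of Proposition 3 for $\tilde\pi$, $\eta$ and $S=V\cup\mathrm{pa}(V)$. If $S$ is not shown, return 0.
4. Return $G_VW$, where
$$G_V=\sum_{j\le L}\omega_j[\lambda^j]P_V,\qquad P_V(\lambda)=\prod_{i\in V}\Big(1-\frac{s_0+(1-s_0)\lambda}{\theta\pi_i(x)}\Big),$$
and the $\omega_j$ come from Proposition 1 for the disc $|1-\lambda|<1/(1-s_0)$.

**Proposition 4**
*Assume (G) or (F). For suitable parameters, the output $\phi_T$ of Algorithm 1 is computed in time $(n/\varepsilon)^C$ and satisfies*
$$|\phi_T|\le\varepsilon^{-C},\qquad \big|\mathbb E[\phi_T\mid x]-\mathbf 1[x\text{ satisfies }T]\big|\le\varepsilon\ \text{ for all }x.$$

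Finally, the process can be fitted from the data.

**Proposition 5**
*For $\eta\in(0,1/2)$, from $(n/\eta)^C\log(1/\delta)$ examples one can find, with probability $1-\delta$, a $(d,q,R)$-local process $\hat\pi$ with $\sum_i\mathbb E_D|\pi_i-\hat\pi_i|\le\eta$. The time obeys a bound of the same form, also when the true sets of causes are prescribed. If the true graph is an unknown forest, $\hat\pi$ can be chosen on a forest by exhaustive search.*

## 4 Slow convergence above the threshold

Assume the hypotheses of Theorem 2, so that $d\gamma>1$. Place atoms on a complete $d$-ary tree, the causes of an internal atom being the roots of its $d$ subtrees. Leaves are shown with probability $q$. For an internal atom set
$$\frac1{\pi_i}=u\Big(1+\gamma\prod_{j\in\mathrm{pa}(i)}x_j\Big),\qquad u=\frac{R+1}{2Rq}.\tag{2}$$
Thus $\pi_i\in\{q,Rq\}$.

Let $K$ be the linear map that sends a signed measure on complete examples to the induced measure on ambiguous examples. Let $\|\cdot\|$ be the $\ell_1$ norm. On disjoint trees, $K$ acts as a tensor product.

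Let $\sigma$ be the signed measure on one atom with weights $1/2$ on *true* and $-1/2$ on *false*. A *perturbation* is a signed measure $\Gamma$ on the assignments of the non-root atoms, with $\|\Gamma\|=1$. Its *bias* is its total mass, and its *leak* is $\|K(\sigma\otimes\Gamma)\|$. The bias measures the effect on the frequency of the root, and the leak measures what the learner can see.

Two operations add a level to the tree. The first reduces the leak and the second restores the bias.

**Proposition 6**
*Let $\Gamma$ have bias $\beta\in(0,1]$ and leak $\ell$. On the tree with one more level there are:*

1. *a perturbation of bias $\gamma\beta^d$ and leak at most $\ell^d$;*
2. *if $\Gamma$ was itself produced by one of these two operations, a perturbation of leak at most $\ell$ and bias*
$$a(\beta)=\gamma\tanh(d\,\operatorname{artanh}\beta).$$

The map $a$ is the tree recursion of the Ising model. It has a positive fixed point $\beta_*$ exactly when $d\gamma>1$.

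**Proposition 7**
*There is a constant $h$ such that, for every $j\ge0$, the tree of depth $1+jh$ carries a perturbation with bias in $[\beta_*/2,\gamma]$ and leak at most $q^{d^j}$.*

A doubt about one frequency does not yet prevent learning. The next step turns it into a doubt about whether a rule ever applies.

**Proposition 8**
*Given a perturbation of bias $\beta\in(0,1)$ and leak $\ell$, put $\kappa=\frac{1-\beta}{1+\beta}$. On $N$ disjoint copies of its tree there are distributions $P_0,P_1,M$ such that:*

- *under $P_0$ some root is always true, and under $M$ all roots are always false;*
- *$P_1\ge(1-\kappa)M$;*
- *$\|KP_0-KP_1\|\le4\ell+2\kappa^N$.*

## 5 Related work

Learning under blocking processes goes back to Decatur & Gennaro (1995) and Schuurmans & Greiner (1997). Michael (2007) allows arbitrary masking and studies consistency with the shown values. For erasures independent of the data, estimating a long conjunction is the core of lossy population recovery (Dvir *et al.*, 2012). Moitra & Saks (2013) solved it in polynomial time, and sharp bounds are due to De *et al.* (2017) and Polyanskiy *et al.* (2017). Algorithm 1 borrows from this work the analytic continuation of a generating function. In the same erasure model, Kou, Wang & Meka (2027) determine the sample complexity of margin halfspaces. Like theirs, our lower bound ends with two problems that give opposite labels to a common component.

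For data missing not at random, graphical models mainly address identification. The processes of Definition 1 are identifiable by Mohan, Pearl & Tian (2013). Nabi *et al.* (2020) give a complete criterion for the full law, and Guo & Nabi (2026) develop weighting estimators. Robins & Ritov (1997) exhibit a curse of dimensionality that disappears once the observation probabilities are known. The one in Theorem 2 persists, because the arguments of those probabilities are hidden. Caramanis, Kalavasis & Kouridakis (2026) prove transitions and exponential lower bounds for Gaussian means, when a fraction of the masks comes from an unknown, unrestricted mechanism. Our hard mechanism is known and has bounded degree.

The Ising recursion and its threshold are classical (see Lyons, 1989). Bounding a tree recursion by an invariant complex region is a standard companion of Barvinok's method, used for the Ising model by Liu, Sinclair & Srivastava (2019).

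## 6 Perspectives and Conclusion

Identifiability, a known local hiding process and a good chance of seeing every short tuple do not together make learning feasible. On forests, in the range of $q$ covered by Theorem 2, feasibility changes at $R=(d+1)/(d-1)$. On arbitrary graphs we have located the critical value of $R-1$ within a factor of two.

We have not settled graphs with cycles for $d/(d-1)\le R\le(d+1)/(d-1)$, nor forests at the threshold itself. Our upper bounds concern decision trees and lists, and we make no such claim for general DNF formulas.

## Annexe: proofs

### Proof of Proposition 1

Let $\varphi(\zeta)=\log(1-\alpha\zeta)/\log(1-\alpha)$ with $0<\alpha<1$. It has nonnegative Taylor coefficients, $\varphi(0)=0$ and $\varphi(1)=1$. For $|\zeta|\le1$, the number $1-\alpha\zeta$ has modulus in $[1-\alpha,2]$ and argument in $[-\pi/2,\pi/2]$. So $\varphi(\zeta)$ lies within $O(1/|\log(1-\alpha)|)$ of $[0,1]$.

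For $\alpha$ close to 1, $\varphi$ therefore maps the closed unit disc into $U$, and hence also a closed disc of some radius $b>1$. By Cauchy's estimate, the first $L+1$ Taylor coefficients of $F\circ\varphi$ sum to $F(1)$ up to $b^{-L}\sup_U|F|/(b-1)$. Their sum has the stated form, with $\omega_j=\sum_{l\le L}[\zeta^l]\varphi^j\in[0,1]$. ∎

### Proof of Proposition 2

If all $t_i\in[0,1]$, declare atom $i$ open independently with probability $t_i$. The term of (1) indexed by $O$, at $\lambda=1$, is the probability that $O$ is the set of atoms reached from $S$ by open paths. Hence $F_x(1)=1$. This is a polynomial identity in the $t_i$, so it holds for all their values.

*Case (G).* Put $\tau=1-1/R$ and examine the needed atoms one at a time. If $|O|\ge j$, at least $j$ of the first $|S|+dj$ examined atoms are open. Each is open with conditional probability at most $\tau$. So for $b>1$,
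$$\Pr(|O|\ge j)\le b^{-j}e^{\tau(b-1)(|S|+dj)}.$$
As $d\tau<1$, we have $e^{d\tau(b-1)}/b<1$ for $b$ close to 1. Thus $F_x(\lambda)=\mathbb E\lambda^{|O|}$ is bounded by $C^{|S|}$ on a disc of radius greater than 1.

*Case (F).* Let $H$ consist of $S$ and all atoms reachable from it by following causes. Each atom of $H\setminus S$ is a cause of at least one atom of $H$, and $H$ spans at most $|H|$ edges. So at most $|S|$ atoms of $H\setminus S$ are causes of two or more atoms of $H$. Add them to $S$, which leaves $H$ unchanged.

Now $H$ splits into disjoint trees rooted at the atoms of $S$, and (1) factors as
$$F_x=\prod_{i\in S}m_i,\qquad m_i=1+t_i\Big(\lambda\prod_{j\in\mathrm{pa}(i)\setminus S}m_j-1\Big).\tag{3}$$

For $0<\rho\le1/d$ put $\lambda_\rho=\sqrt{1-d^2\rho^2}\,(1-\rho^2)^{-d/2}$. We claim that, for complex numbers $z_j$,
$$|z_1-1|,\dots,|z_d-1|\le\rho\quad\Longrightarrow\quad|\lambda_\rho z_1\cdots z_d-1|\le d\rho.\tag{4}$$
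This is trivial for $\rho=1/d$, so let $\rho<1/d$. For $w=e^{\xi+i\psi}$ with $|\psi|<\pi/2$, expanding the square gives
$$\big|\sqrt{1-\rho^2}\,w-1\big|\le\rho\iff\frac{\cos\psi}{\cosh\xi}\ge\sqrt{1-\rho^2}\iff\tanh^2\xi+\frac{\sin^2\psi}{\cosh^2\xi}\le\rho^2.\tag{5}$$
This equivalence holds for every $\rho\in(0,1)$.

Since $\log\cos\psi-\log\cosh\xi$ is concave, (5) defines a convex set of pairs $(\xi,\psi)$. Hence $z_1\cdots z_d=(1-\rho^2)^{d/2}w^d$ for some $w$ satisfying (5). For this $w$ we have $|d\psi|\le d\arcsin\rho<\pi/2$. Moreover,
$$|\tanh d\xi|\le d|\tanh\xi|,\qquad|\sin d\psi|\le d|\sin\psi|,\qquad\cosh d\xi\ge\cosh\xi.$$
So $w^d$ satisfies (5) with $d\rho$ in place of $\rho$. This is (4).

As $d\gamma<1$, every $\lambda$ in a complex neighbourhood of $\lambda_\rho$ satisfies
$$|z_1-1|,\dots,|z_d-1|\le\rho\quad\Longrightarrow\quad\gamma\,|\lambda z_1\cdots z_d-1|\le\rho.\tag{6}$$
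By continuity, the numbers $\lambda_\rho$ cover $[0,1)$. Near $\lambda=1$, (6) holds for a fixed $\rho\le1/d$ small enough that $\gamma((1+\rho)^d-1)<\rho$.

Let $U$ be the union of these neighbourhoods. For $\lambda\in U$, apply (6) to (3) from the leaves upward, replacing missing factors by 1. This gives $|m_i-1|\le\rho$ for all $i$, so $|F_x|\le2^{|S|}$. ∎

### Proof of Proposition 3

Enlarge $S$ as in Proposition 2 and take $W=\sum_{j\le L}\omega_j[\lambda^j]W_S$. By Propositions 1 and 2, the error in expectation is at most $\eta$ for some $L\le C(|S|+\log(1/\eta))$.

An admissible set of size $j$ is determined by the at most $|S|+dj$ binary decisions made while exploring it. So there are at most $2^{|S|+dj}$ such sets, and they can be enumerated. Each contributes a product of at most $|S|+dj$ factors of modulus at most $1/q$. The bounds on $|W|$ and on the time follow. ∎

### Proof of Proposition 4

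Let $Z$ be the set of atoms on which $x$ contradicts $T$. Given $x$, each $i\in Z$ is marked independently with probability $\theta\pi_i$. Therefore
$$\mathbb E[P_V(\lambda)\mid x]=\big((1-s_0)(1-\lambda)\big)^{|Z|}.$$
This function is bounded by 1 on the disc of step 4, and equals $\mathbf 1[Z=\emptyset]$ at $\lambda=1$. By Proposition 1, $\mathbb E[G_V\mid x]$ is within $\varepsilon/3$ of $\mathbf 1[Z=\emptyset]$ for some $L=O(\log(1/\varepsilon))$.

For $|\lambda|\le s_0/2$, each factor of $P_V$ has modulus at most
$$1-\frac{s_0}{\theta\pi_i}+\frac{s_0}{2\theta\pi_i}\le1-\frac q4.$$
Cauchy's estimate gives $|G_V|\le B(1-q/4)^{|V|}$, where $B=(L+1)(2/s_0)^L\le\varepsilon^{-C}$. So discarding the case $|V|>k$ changes the expectation by at most $\varepsilon/3$, for some $k=O(\log(1/\varepsilon))$.

Given $x$ and $V$, the atoms are shown independently with probabilities $\tilde\pi_i$. For $i\notin V$ we have $(1-\theta)\pi_i\le\tilde\pi_i\le\pi_i$. Hence Proposition 3 applies to $\tilde\pi$, with parameters $(d,(1-\theta)q,R/(1-\theta))$.

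The number $G_V$ depends only on $V$ and $x_S$. Taking $\eta=\varepsilon/(3B)$, multiplication by $W$ therefore changes the expectation by at most $\varepsilon/3$. The size and time bounds follow from $|S|\le(d+1)k$. ∎

### Proof of Proposition 5

For $|J|\le2d$ and $i\notin J$, let $p(J,a,y)$ be the probability that the label is $y$ and that $J$ is shown with values $a$. Let $p_i(J,a,y)$ be the probability that, in addition, $i$ is shown. Estimate these $n^{O(d)}$ numbers within $\eta'$.

A candidate for atom $i$ is a set $P\not\ni i$ of at most $d$ causes, together with a table $g$ obeying the bounds of Definition 1. It *passes* if
$$|\hat p_i(J,a,y)-g(a_P,y)\,\hat p(J,a,y)|\le2\eta'$$
for all such $J\supseteq P$ and all $a,y$. For each $P$ this is a linear feasibility problem in a constant number of variables.

If $J\supseteq\mathrm{pa}(i)$, conditional independence gives $p_i=\pi_i\,p$. So the true candidate passes. For any passing candidate, take $J=P\cup\mathrm{pa}(i)$. Then
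$$|\pi_i-g|\;q^{2d}\,D(x_J=a,y)\le|\pi_i-g|\;p(J,a,y)\le4\eta'.$$
Summing over $a$ and $y$ gives $\mathbb E_D|\pi_i-g|\le C\eta'$.

Take $\eta'=\eta/(Cn)$ and choose one passing candidate for each atom. If the true graph is a forest, some choice forms a forest. ∎

### Proof of Theorem 1

Let $B=\varepsilon^{-C}$ be the bound of Proposition 4, and fit $\hat\pi$ with $\eta=\varepsilon/B$, on a forest in case (F). Coupling the masks shows that the laws of an ambiguous example under $\pi$ and $\hat\pi$ are within $\eta$ in total variation.

Build $\phi_T$ from $\hat\pi$. The true mean of $\mathbf 1[\text{label}=y]\,\phi_T$ is then within $3\varepsilon$ of $D(T,y)$. Average it over a fresh sample. Hoeffding's inequality and a union bound over the $2\cdot3^n$ pairs $(T,y)$ give part 1, after rescaling $\varepsilon$ and $\delta$.

The error of a tree with $s$ leaves is a sum of $s$ numbers $D(T,y)$. Estimating each within $\varepsilon/(2s)$ and minimizing gives part 2.

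For the time bound, use estimates of accuracy $\varepsilon'$ in the recursion of Ehrenfeucht & Haussler (1989). The procedure Find$(T,r)$ works as follows.

1. If the estimate of $D(T,1-y)$ is at most $\varepsilon'$ for some $y$, return a leaf labelled $y$. Otherwise, fail if $r=0$.
2. Search for a literal $l$ on an unused atom such that Find$(T\wedge l,r-1)$ succeeds. Fail if there is none.
3. For the first such $l$, call Find$(T\wedge\neg l,r)$. Join the two trees, or fail if this call fails.

Suppose the target restricted to $T$ has rank at most $r$. If it is constant, step 1 succeeds. Otherwise, some branch has rank at most $r-1$. Restriction never increases rank, so Find succeeds, by induction on the number of unused atoms.

The number $Q_r$ of calls satisfies $Q_0=1$ and $Q_r\le1+n(1+2nQ_{r-1})$, so $Q_r\le(4n^2)^r$. The output has at most $Q_r$ leaves, each contributing error at most $2\varepsilon'$. Take $\varepsilon'=\varepsilon/(2(4n^2)^r)$, and use the time bounds of Propositions 4 and 5. ∎

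### Proof of Proposition 6

First, $d\,u^{-d}\le1$. Indeed $1/u=Rq(1-\gamma)<Rq(1-1/d)$. For $d=2,3$, the number $d(1-1/d)^d$ is $1/2$ or $8/9$. If $Rq\le6/7$, then for every $d$,
$$d\,u^{-d}\le\frac de\Big(\frac67\Big)^d\le\frac1{e^2\ln(7/6)}<1.$$

The value of a root affects no showing probability. So for any measure $\Lambda$ on the other atoms, the part of $K(\sigma\otimes\Lambda)$ in which the root is hidden cancels. This leaves
$$\|K(\sigma\otimes\Lambda)\|=\|K(\pi_{\rm root}\Lambda)\|,\tag{7}$$
where on the right $K$ acts on the non-root atoms.

Take $d$ copies of the tree. Let $\Gamma'$ be a signed measure on their non-root atoms, of norm 1 and total mass $\beta'$. Let $\chi$ be the product of the values of their $d$ roots. Make these roots the causes of a new root, and define
$$\Delta=\sigma^{\otimes d}\otimes\Gamma',\qquad\Gamma_{\rm new}=(1+\gamma\chi)\Delta.$$
The measure $\sigma^{\otimes d}$ is $\chi$ times the uniform distribution. Hence $\Gamma_{\rm new}$ has norm 1 and bias $\gamma\beta'$.

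By (2), $\pi_{\rm root}\Gamma_{\rm new}=\Delta/u$. So by (7) the new leak is $\|K\Delta\|/u$. Also, $\Delta$ has norm 1 and mass 0, so the positive and negative parts of $\Gamma_{\rm new}$ satisfy
$$\|K(\sigma\otimes\Gamma_{{\rm new},\pm})\|=\frac1{2u}.\tag{8}$$

For the first operation take $\Gamma'=\Gamma^{\otimes d}$. Then $\beta'=\beta^d$ and $\|K\Delta\|=\ell^d$, while $u\ge1$.

For the second, write $\Gamma=\Gamma_+-\Gamma_-$, where the two parts have disjoint supports and masses $(1\pm\beta)/2$. Take
$$\Gamma'=\frac{\Gamma_+^{\otimes d}-\Gamma_-^{\otimes d}}{z},\qquad z=\frac{(1+\beta)^d+(1-\beta)^d}{2^d}\ge2^{1-d}.$$
It has norm 1 and mass $\tanh(d\operatorname{artanh}\beta)$. We have the telescoping sum
$$\Gamma_+^{\otimes d}-\Gamma_-^{\otimes d}=\sum_{j=0}^{d-1}\Gamma_+^{\otimes j}\otimes\Gamma\otimes\Gamma_-^{\otimes(d-1-j)}.$$
Since (8) applies to $\Gamma$, this gives $\|K\Delta\|\le d\ell(2u)^{1-d}/z\le d\ell u^{1-d}$. The new leak is at most $d\,u^{-d}\ell\le\ell$. ∎

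### Proof of Proposition 7

The map $a$ is increasing and strictly concave on $[0,1)$, since its derivative at $\beta=\tanh v$ is $d\gamma\cosh^2v/\cosh^2(dv)$. Also $a(0)=0$, $a'(0)=d\gamma>1$ and $a\le\gamma$. So it has a unique positive fixed point $\beta_*\le\gamma$, which attracts all of $(0,1)$. Choose $h$ so that $h-1$ iterations of $a$ take $\gamma(\beta_*/2)^d$ to at least $\beta_*/2$.

A single leaf carries the trivial perturbation, of bias 1 and leak $q$. The first operation gives bias $\gamma$ and leak at most $q$, which is the case $j=0$.

Now repeat rounds consisting of the first operation once and the second $h-1$ times. Each round adds $h$ levels, keeps the bias in $[\beta_*/2,\gamma]$, and replaces a leak $\ell$ by at most $\ell^d$. ∎

### Proof of Proposition 8

Let $A$ and $B$ be $\Gamma_+$ and $\Gamma_-$ normalized to probability distributions, so that $\Gamma=\frac{1+\beta}2(A-\kappa B)$. Let $A^\pm$ and $B^\pm$ extend them by giving the root the value $\pm1$. Then
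$$\|K(A^+-A^--\kappa B^++\kappa B^-)\|\le4\ell.$$

On $N$ trees define $M_k=(A^-)^{\otimes k}\otimes(B^-)^{\otimes(N-k)}$ for $0\le k\le N$. For $k\ge1$, obtain $X_k$ and $Y_k$ by replacing the $k$-th factor of $M_k$ with $A^+$ and $B^+$ respectively. It follows that
$$\|K(X_k-M_k-\kappa Y_k+\kappa M_{k-1})\|\le4\ell.\tag{9}$$

Put $w=1+\kappa+\dots+\kappa^N$ and
$$M=M_N,\qquad P_0=\frac1w\Big(\kappa^NX_N+\sum_{k=1}^N\kappa^{N-k}X_k\Big),\qquad P_1=\frac1w\Big(M_N+\sum_{k=1}^N\kappa^{N-k+1}Y_k\Big).$$
These are probability distributions. The first property holds by construction, and the second because $1/w\ge1-\kappa$.

For the third, add the measures in (9) with weights $\kappa^{N-k}$. The $M_k$ telescope, and the sum is $w(P_0-P_1)+\kappa^N(M_0-X_N)$. Its image under $K$ has norm at most $4\ell w$. As $w\ge1$, the bound follows. ∎

### Proof of Theorem 2

Take the perturbation of Proposition 7, put $N=d^j$, and use $2N$ disjoint copies of its tree. They contain at most $4d^{1+j(h+1)}$ atoms. Choose $j$ maximal such that this number is at most $n$, so that $N\ge c\,n^{1/(h+1)}$. Any remaining atoms are false and shown with probability $q$. Since $q<1$ and $1-\kappa\ge\beta\ge\beta_*/2$, both $\ell$ and $\kappa^N$ are at most $e^{-cN}$. Set $\varepsilon_0=\beta_*/10$.

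For part 1, take the normalized positive and negative parts of $\sigma\otimes\Gamma$ on one tree. Fix the label and all other atoms. The root is true with probabilities $(1+\beta)/2$ and $(1-\beta)/2$, which differ by more than $2\varepsilon_0$. The two laws of an ambiguous example are at total variation distance $\ell$.

For part 2, split the trees into a left and a right group of $N$ trees. Use equally likely labels and the following two problems.

| Target | Positive examples | Negative examples |
|---|---|---|
| all right roots are false | $P_1\otimes M$ | $M\otimes P_0$ |
| some left root is true | $P_0\otimes M$ | $M\otimes P_1$ |

By Proposition 8, each target labels its examples correctly. The two laws of an ambiguous example are at total variation distance at most $2\ell+\kappa^N$.

The component $M\otimes M$ has weight at least $(1-\kappa)/2$ in both problems. It is positive in the first and negative in the second. So the two errors of any hypothesis sum to at least $\beta_*/4>2\varepsilon_0$.

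In either part, no output is successful in both problems. A procedure that succeeds with probability $2/3$ from $m$ examples therefore distinguishes them with advantage at least $1/3$. This forces $3me^{-cN}\ge1/3$, which gives the theorem for a small enough exponent $c$ and large $n$. ∎

## Références

BARVINOK A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

BOUTHINON D., SOLDANO H. & VENTOS V. (2009). Apprentissage de concept à partir d'exemples (très) ambigus.

CARAMANIS C., KALAVASIS A. & KOURIDAKIS A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

DE A., O'DONNELL R. & SERVEDIO R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

DECATUR S. & GENNARO R. (1995). On learning from noisy and incomplete examples. In *COLT*.

DVIR Z., RAO A., WIGDERSON A. & YEHUDAYOFF A. (2012). Restriction access. In *ITCS*.

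EHRENFEUCHT A. & HAUSSLER D. (1989). Learning decision trees from random examples. *Information and Computation*, **82**, 231–246.

GUO A. & NABI R. (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

KOU Y., WANG Y. & MEKA R. (2027). Learning with erasures. arXiv:2612.39885.

LIU J., SINCLAIR A. & SRIVASTAVA P. (2019). Fisher zeros and correlation decay in the Ising model. *J. Math. Phys.*, **60**.

LYONS R. (1989). The Ising model and percolation on trees and tree-like graphs. *Comm. Math. Phys.*, **125**, 337–353.

MICHAEL L. (2007). Learning from partial observations. In *IJCAI*.

MOHAN K., PEARL J. & TIAN J. (2013). Graphical models for inference with missing data. In *NIPS*.

MOITRA A. & SAKS M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

NABI R., BHATTACHARYA R. & SHPITSER I. (2020). Full law identification in graphical models of missing data: completeness results. arXiv:2004.04872.

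POLYANSKIY Y., SURESH A. T. & WU Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

ROBINS J. M. & RITOV Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, **16**, 285–319.

SCHUURMANS D. & GREINER R. (1997). Learning to classify incomplete examples. In *Computational Learning Theory and Natural Learning Systems*, p. 87–105. MIT Press.
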